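# How Much Memory Beyond the Answer Does Convex Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing down an $\epsilon$-minimizer of a convex Lipschitz function takes $d\log(1/\epsilon)$ bits. We ask how many more are needed to find one quickly. With randomness, $O(\log(d/\epsilon))$ suffice. Without it, for a universal constant $c>0$, an algorithm with $cd$ extra bits needs $2^{\Omega(d)}$ first-order queries, even at constant accuracy. With a separation oracle in high dimension, the deterministic complexity falls from exponential to $O(1/\epsilon^2)$ at $2d\log(1/\epsilon)\pm O(d)$ bits, twice the size of the answer.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d:\ \|x\|\le 1}F(x),$$

where $F$ is convex and 1-Lipschitz, and each query reveals an exact value and a subgradient. Woodworth and Srebro (2019) asked how the number of queries trades off against memory. One end of this tradeoff is usually regarded as settled, because gradient descent makes $O(1/\epsilon^2)$ queries with memory of the optimal order.

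Their appendices, however, leave a gap. The lower bound is about $d\log(1/\epsilon)$ bits, and it charges only for holding the output. Their gradient descent uses about $4d\log(1/\epsilon)$ bits, since it keeps two points, each to precision $\epsilon^2$. This suggests a question: **can an optimizer work efficiently in the space that its answer will occupy? If not, how much spare memory does it need?**

We show that the query complexity changes exponentially inside this gap. The answer depends on two features of their model. One is that algorithms are deterministic, a choice they made because randomization appeared to offer little. The other is that the oracle may return any valid subgradient.

## 2 Problem Formulation

An algorithm with $M$ bits and $T$ queries starts from a fixed state $\mu_1\in\{0,1\}^M$. At time $t$ it queries $x_t=\phi_t(\mu_t)$ and sets

$$\mu_{t+1}=\psi_t(\mu_t,F(x_t),g_t),\qquad g_t\in\partial F(x_t).$$

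Its output is a function of the last state. These maps are Borel and otherwise arbitrary. A *randomized* algorithm may use fresh random bits in each of them, but it remembers only what it stores in $\mu_t$.

The function $F:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. It attains its minimum $F^*$ at a point $x^*$ of the unit ball $\mathbb B$. Following Woodworth and Srebro, $T(d,M,\epsilon)$ is the least $T$ for which some deterministic algorithm returns an $\epsilon$-suboptimal point for every such $F$ and all valid choices of $g_1,\dots,g_T$. In particular, a point that is queried twice may receive two different subgradients. We call an oracle *consistent* if this never happens.

We also consider the *feasibility problem*, in which the algorithm must find a point of a convex set $K\subseteq\mathbb B$ that contains a ball of radius $\epsilon$. A *separation oracle* either confirms that $x_t\in K$ or returns any unit vector $g_t$ with $\langle g_t,x_t-y\rangle>0$ for all $y\in K$. Its choice may again depend on $t$.

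We write $\log$ for $\log_2$. If $F(x)=\|x-z\|$ with $z$ uniform in $\mathbb B$, then any algorithm, randomized or not, succeeds with probability at most $2^M\epsilon^d$. We therefore call $M-d\log(1/\epsilon)$ the *spare memory*.

## 3 Current Knowledge

Marsden et al. (2022) proved the first memory–query tradeoff for convex optimization. It was strengthened by Blanchard, Zhang and Jaillet (2023), by Chen and Peng (2023), and by Menart, Nikolov and Shamir (2026). At inverse-polynomial accuracy, the last work gives $\tilde\Omega(d^2/\sqrt M)$ queries for randomized algorithms and $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ for deterministic ones.

For feasibility, Blanchard (2024) showed that gradient descent is essentially Pareto-optimal at medium accuracy. Yu and Blanchard (2026) showed that linear memory forces $(d\ln(1/\epsilon))^{\tilde\Omega(d^{1/8})}$ queries when $\epsilon\le e^{-d}$. Both works allow time-dependent oracles, as we do.

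These bounds tolerate far more memory than ours. In particular they apply to gradient descent, so none of them exceeds $O(1/\epsilon^2)$. We know of no earlier query lower bound larger than this at a memory size for which the problem is solvable.

Randomized rounding is a known way to shorten stored iterates (Golovin et al., 2013). The closest lower bounds in spirit are for approximate counting, where determinism costs memory even with a free clock (Ajtai et al., 2022; Wang, 2024).

## 4 Results

| Algorithm and oracle | Spare memory | Queries | Theorem |
|---|---|---|---|
| Randomized, either oracle | $O(\log(d/\epsilon))$ | $O(d+\epsilon^{-2}\log(1/\epsilon))$ | 2 |
| Deterministic, first-order | at most $cd$ | at least $2^{cd}-1$ | 6 |
| Deterministic, separation | at most $d\log(1/\epsilon)-16d$ | at least $e^{2\epsilon^2d}-1$ | 7 |
| Deterministic, either oracle | $d\log(1/\epsilon)+O(d+\log(1/\epsilon))$ | $O(1/\epsilon^2)$ | 3 |

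*Table 1: The tradeoff near the size of the answer. The second row assumes $\epsilon\le c$ and $d\ge1/c$, for a small universal constant $c$. The third assumes $\epsilon\le1/200$ and $d\ge5\epsilon^{-2}\ln(1/\epsilon)$.*

**Randomized algorithms need almost no spare memory.** A subgradient step at an $\epsilon$-bad point reduces the squared distance to $x^*$ by $\epsilon^2$. Random rounding to an optimal code of radius $D$ increases it by at most $D^2$ in expectation. Descent therefore works as soon as $D<\epsilon$, which is also the condition for the code to contain an answer.

**Deterministic algorithms need linear spare memory.** At fixed small $\epsilon$, the first two rows give $O(d)$ randomized queries against $2^{\Omega(d)}$ deterministic queries, at the same memory. Deterministic exhaustive search still solves the problem with that memory. The lower bound is uniform in $\epsilon$, so it is superpolynomial in $1/\epsilon$ whenever $d\gg\log(1/\epsilon)$.

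**The choice of subgradient matters.** Against a consistent oracle, a deterministic algorithm with $cd$ spare bits needs only $\operatorname{poly}(d)$ queries at fixed $\epsilon$ (Theorem 3). Letting the oracle vary its answer at a repeated query thus costs an exponential factor.

**With a separation oracle, the threshold is twice the answer.** In high dimension, the last two rows locate the threshold to within a constant number of bits per coordinate. Informally, the algorithm must at some moment hold both a point and a cut, each to precision $\epsilon$.

## 5 Challenges

We have not determined the exact threshold for deterministic algorithms with a first-order oracle. In high dimension, the spare memory they need for a subexponential query count lies between $cd$ and $d\log(1/\epsilon)+O(d)$. The proof of Theorem 7 does not close this gap, because its cuts need not be subgradients of a single convex function.

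**Question.** Is the factor of two also necessary with exact values and subgradients?

## Appendix A. Analysis of Rounded Gradient Descent

Throughout the appendices, $\hat x=x/\|x\|$. In this appendix, $d\ge2$ and $\epsilon\le1/2$. The next lemma combines a random covering in the style of Rogers (1963) with the convex-hull rounding of Gandikota et al. (2021).

**Lemma 1.** *Let $D,h\in(0,1/2]$. There is a set $\mathcal C\subset\mathbb B$ containing $0$, with*

$$\log|\mathcal C|\le d\log\frac1D+O\Big(\log\frac d{Dh}\Big),$$

*and for each $y\in\mathbb B$ a random point $Q(y)\in\mathcal C$ taking at most $2d+2$ values, such that*

$$\mathbb E\|Q(y)-z\|^2\le(1-D^2)\|y-z\|^2+D^2+h^2\qquad\text{for all }z\in\mathbb B.$$

*Proof.* Let $\alpha=\arcsin D$. By projection onto its base, a spherical cap of angular radius $\beta\le\pi/2$ has normalized measure at least $\sin^{d-1}\beta/(2d)$. Hence the sphere has an angular $(\alpha/d)$-net of size at most $(2d/D)^d$. Also, caps of radius $(1-1/d)\alpha$ have measure at least $p=D^{d-1}/(2ed)$.

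Draw a set $\mathcal U$ of $\lceil p^{-1}(1+d\ln(2d/D))\rceil$ independent uniform unit vectors. With positive probability, every net point is within angle $(1-1/d)\alpha$ of $\mathcal U$. Fix such a set. Every unit vector is then within angle $\alpha$ of $\mathcal U$, so $\operatorname{conv}\mathcal U\supseteq(\cos\alpha)\mathbb B$.

Set $Q(0)=0$. For $y\ne0$, Carathéodory's theorem gives a random $q\in\mathcal U$ with at most $d+1$ values and mean $(\cos\alpha)\hat y$. Independently, let $s$ be the unbiased rounding of $\|y\|$ to an adjacent multiple of $1/\lceil1/h\rceil$. Set $Q(y)=s(\cos\alpha)q$, and let $\mathcal C$ consist of all points of this form. Then

$$\mathbb EQ(y)=(1-D^2)y,\qquad \mathbb E\|Q(y)\|^2\le(1-D^2)\|y\|^2+h^2.$$

Expanding $\|Q(y)-z\|^2$ gives the claim. ∎

For $r\in[\frac1{4d},\frac14]$, set

$$\eta=(1-r)\epsilon,\qquad D^2=(1-2r)\eta^2,\qquad h^2=r\eta^2,\qquad\sigma=r\epsilon/3.$$

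Let $\Pi$ be the projection onto $\mathbb B$. The integers $n$ and $k$ are chosen in the proof below.

**Algorithm 1: Gradient Descent in Place**

1. A *pass* starts at $x_0=0$. For $t=0,\dots,n+k$, it queries $x_t+\xi_t$ with $\xi_t$ uniform in $\sigma\mathbb B$, and sets $x_{t+1}=Q(\Pi(x_t-\eta g_t))$.
2. Run one pass. Keep only its least observed value $v$, rounded up by at most $\sigma$.
3. Run nine more passes. Stop and return $x_t$ as soon as an observed value is at most $v$.

**Theorem 2.** *With probability at least $4/5$, Algorithm 1 returns an $\epsilon$-suboptimal point, using*

$$M=d\log\frac1\epsilon+O\Big(rd+\log\frac d\epsilon\Big),\qquad T=O\Big(\min\Big\{\frac1{r\epsilon^2},\ \frac1r+\frac{\log(1/\epsilon)}{\epsilon^2}\Big\}\Big).$$

*The same bounds are achievable for the feasibility problem.*

*Proof.* Consider one pass, continued indefinitely. Let $\tau$ be the first time at which the observed value is at most $F^*+\eta+\sigma$. Let $U_t=\|x_t-x^*\|^2-\eta^2$.

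On the event $\{\tau>t\}$, convexity gives $\langle g_t,x_t-x^*\rangle>\eta$. Since $\|g_t\|\le1$, it follows that $U_t>0$ and $\|\Pi(x_t-\eta g_t)-x^*\|^2\le U_t$. Lemma 1 then gives

$$\mathbb E[U_{t+1}\mid\text{history through }g_t]\le(1-D^2)U_t-r\eta^2.$$

Put $a_t=\mathbb E[U_t\mathbf 1\{\tau>t\}]\ge0$. Because $U_{t+1}\ge-\eta^2$,

$$a_{t+1}\le(1-D^2)a_t-r\eta^2\Pr(\tau>t)+\eta^2\Pr(\tau=t+1).$$

Since $a_0\le1$, this implies $a_n\le e^{-nD^2}+\eta^2$. Summing over the next $k$ steps yields

$$\Pr(\tau>n+k)\le\frac{e^{-nD^2}+2\eta^2}{kr\eta^2}.$$

The right side is at most $1/10$ for $n=0$ and $k=\lceil20/(r\eta^2)\rceil$. It is also at most $1/10$ for $n=\lceil D^{-2}\ln\eta^{-2}\rceil$ and $k=\lceil30/r\rceil$. We use the shorter choice.

Thus $v\le F^*+\eta+2\sigma$ with probability at least $9/10$. Almost surely $F$ is differentiable at every query, so the ten passes are independent and identically distributed. The first has the strictly smallest minimum with probability at most $1/10$. Outside these two failure events, the algorithm stops at a point with $F(x_t)\le v+\sigma\le F^*+\epsilon$.

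The memory holds one element of $\mathcal C$, a stopping flag, and $v$. All observed values lie within 3 of each other. It therefore suffices to store $v$ modulo 10, since the encoder can recover it from the current value. This takes $O(\log(1/\sigma))$ bits, and Lemma 1 gives the bound on $M$.

For feasibility, let $x^*$ be the center of an $\epsilon$-ball in $K$. Every cut satisfies $\langle g_t,x_t-x^*\rangle>\epsilon$. The same calculation applies to a single pass with $\xi_t=0$, stopped when $x_t\in K$. ∎

Taking $r=1/(4d)$ gives the first row of Table 1.

**Theorem 3.** *There are deterministic algorithms with the following guarantees.*

*(a) For either oracle, $M=2d\log(1/\epsilon)+O(d+\log(1/\epsilon))$ and $T=O(1/\epsilon^2)$.*

*(b) For a consistent first-order oracle, $M$ is as in Theorem 2 and $T=d^{O(1/(r\epsilon^2))}$.*

*(c) For any first-order oracle, $M=d\log(1/\epsilon)+O(\log(d/\epsilon))$ and $T\le\epsilon^{-d}\operatorname{poly}(d/\epsilon)$.*

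*Proof.* (a) Use step size $\eta=\epsilon/3$ and no perturbation. Replace $Q$ by rounding to a $\delta$-net of $\mathbb B$, with $\delta=\eta^2/10$ and at most $(3/\delta)^d$ points. While $\langle g_t,x_t-x^*\rangle>\eta$, each step reduces $\|x_t-x^*\|^2$ by at least $\eta^2-4\delta-\delta^2\ge\eta^2/2$. So a pass of length $O(1/\eta^2)$ finds a feasible point, or sees a value at most $F^*+\eta$.

For optimization, one pass records its least value, rounded up to some $v\in[F^*,F^*+2\eta]$. A second pass stops at its first value at most $v+\eta$.

(b) With $\xi_t=0$ and $n=0$, a pass sees a value at most $F^*+\eta+\sigma$ with positive probability. Hence one of its at most $(2d+2)^k$ sequences of rounding outcomes does so. The time-dependent encoders run through all these sequences and record the least value, rounded up. They then repeat the enumeration and stop on seeing a value at most the recorded one. Consistency ensures that both sweeps visit the same points.

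(c) Take $r=1/(4d)$. Lemma 1 with $y=z$ shows that $\mathcal C$ is an $\eta$-net of $\mathbb B$. Sweep through $\mathcal C$ twice, as in (b). ∎

## Appendix B. Tools for the Lower Bounds

Normalize volume so that $\operatorname{vol}(\mathbb B)=1$. A cylinder of length $l$ and radius $\rho$ then has volume between $l\rho^{d-1}/2$ and $dl\rho^{d-1}$. We use the following standard facts for $d\ge4$ (Artstein-Avidan et al., 2015; Ledoux, 2001).

- **Caps.** If $u$ is uniform in $\mathbb B$ or on the unit sphere, and $\|x\|=1$, then $\Pr(\langle u,x\rangle>s)\le e^{-ds^2/2}$ for $s\ge0$.
- **Concentration.** A 1-Lipschitz function $h$ on the unit sphere satisfies $\Pr(h\le\mathbb Eh-s)\le e^{-ds^2/4}$ for $s\ge0$.
- **Urysohn.** For bounded measurable $C$ and $u$ uniform on the sphere, $\mathbb E\sup_{g\in C}\langle g,u\rangle\ge\operatorname{vol}(C)^{1/d}$.
- **Blaschke–Santaló.** A symmetric convex body $S$ and its polar satisfy $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\le1$.
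- **Brunn–Minkowski.** For a convex body $S$, the function $s\mapsto\operatorname{vol}\{g\in S:\langle g,x\rangle>s\}$ is log-concave.

**Lemma 4.** *Let $C\subseteq\mathbb B$ have volume at least $\rho^d$, and let $u$ be uniform on the sphere. With probability at least $1-e^{-\rho^2d/16}$, some $g\in C$ satisfies $\langle g,u\rangle<-\rho/2$.*

*Proof.* The function $u\mapsto\sup_{g\in C}\langle g,-u\rangle$ is 1-Lipschitz, and its mean is at least $\rho$ by Urysohn's inequality. Apply concentration with $s=\rho/2$. ∎

The second lemma is a variant of the theorem of Aurenhammer, Hoffmann and Aronov (1998) on power diagrams with prescribed volumes.

**Lemma 5.** *Let $G$ be bounded and measurable, let $X\subset\mathbb R^d\setminus\{0\}$ be finite, and suppose $0<v|X|<\operatorname{vol}(G)$. There are numbers $(b_x)_{x\in X}$ such that each set*

$$P_x=\Big\{g\in G:\ \langle g,x\rangle-b_x\ge\max\big\{0,\ \max_{y\in X}(\langle g,y\rangle-b_y)\big\}\Big\}$$

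*has volume $v$.*

*Proof.* Consider the continuous function

$$\Psi(b)=\int_G\max\big\{0,\max_x(\langle g,x\rangle-b_x)\big\}\,d\operatorname{vol}(g)+v\sum_xb_x.$$

With $m=\max\{0,\max_x(-b_x)\}$, we have

$$\Psi(b)\ge(\operatorname{vol}(G)-v|X|)\,m+v\sum_x\max\{b_x,0\}-\text{const}.$$

So $\Psi$ is coercive and has a minimizer. The points of $X\cup\{0\}$ are distinct, so ties in the integrand form a null set. Hence $\partial\Psi/\partial b_x=v-\operatorname{vol}(P_x)$, and this vanishes at the minimizer. ∎

In both lower bounds, we make the algorithm query its output as a last step, and we let $T$ include this query. A *node* is a pair $(t,\mu)$, located at the point $\phi_t(\mu)$. There are $2^MT$ nodes, and their locations do not depend on the instance.

## Appendix C. Lower Bound for First-Order Oracles

**Theorem 6.** *There is a universal constant $c>0$ such that, whenever $\epsilon\le c$, $d\ge1/c$ and $M\le d\log(1/\epsilon)+cd$,*

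$$T(d,M,\epsilon)\ge2^{cd}-1.$$

The idea is to put the minimizer in a region with few nodes and to give the informative nodes large subdifferentials. Many subgradients must then lead to the same next informative node. This lets us fix the sequence of informative nodes first and choose the minimizer afterwards. Queries elsewhere meet a wall function, a device used for parallel lower bounds by Bubeck et al. (2019).

*Proof.* Suppose $T\le2^{cd}$. Rescale space and function values by $1/\epsilon$. The target accuracy is now 1, and the minimizer may lie anywhere in $\epsilon^{-1}\mathbb B$.

For a small constant $\lambda>0$, set

$$\theta=\lambda/200,\qquad R=10\lambda^{3/2}/\theta^2,\qquad\omega=3\lambda^{3/4}.$$

Since $R\omega=O(\lambda^{1/4})$, we may fix $\lambda$ so that $24R\omega\le1/2$. We then take $c$ small in terms of $\lambda$, and in particular so that $4^c/(1-c)\le1+\theta^2/2$. This also makes $d$ as large as we need.

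**Step 1: choosing a center.** Let $w$ be uniform in $(1/\epsilon-1)\mathbb B$. The density of $w$ times the number of nodes is at most $(1+\theta^2/2)^d$. So the expected number of nodes within distance $s$ of $w$ is at most $((1+\theta^2/2)s)^d$.

Call a node *inner* if it is within $1+\lambda$ of $w$. By Markov's inequality, the following hold with probability $1-o(1)$ as $d\to\infty$.

1. No node is within $1-\theta^2$ of $w$.
2. At most $e^{2\lambda d}$ nodes are inner, at most $4^d$ are within $3$ of $w$, and at most $(4R)^d$ are within $3R$ of $w$.

We claim that a third property also holds with probability $1-o(1)$.

3. There is no pair of an inner node $x$ and a node $y$ with $3\le\|y-w\|\le R$ and $\|\widehat{x-w}-\widehat{y-w}\|\le\omega$.

Suppose property 2 holds and $(x,y)$ is such a pair. Then $x$ has at most $(4R)^d$ nodes within distance $2R$, and $y$ is one of them. This description does not involve $w$, and it fits at most $2^MT(4R)^d$ pairs.

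The distance from $w$ to the line through $x$ and $y$ is at most

$$\frac{\|x-w\|\,\|y-w\|\,\omega}{\|x-y\|}\le6\omega.$$

So $w$ lies in a cylinder of length 4 and radius $6\omega$ determined by the pair. The total probability is at most

$$(1+\theta^2/2)^d(4R)^d\cdot4d(6\omega)^{d-1}=o(1),$$

which proves the claim.

Fix $w$ with all three properties and translate it to the origin. Any minimizer in $\mathbb B$ is now admissible. If no node is inner, then $F(x)=\|x\|$ defeats the algorithm, so assume that an inner node exists.

**Step 2: the wall.** Let

$$Z=\{z:\ \|z\|\le\lambda,\ \ \langle z,\hat x\rangle\le3\lambda^{3/2}\text{ for all inner }x\},\qquad W(y)=\operatorname{dist}(y,Z).$$

The function $W$ is convex and 1-Lipschitz, and it exceeds 1 at every node that is not inner. For every inner $x$ and every $y\ne0$,

$$W(y)\ge\min_{z\in Z}\langle\hat y,y-z\rangle\ge\|y\|-3\lambda^{3/2}-\lambda\|\hat y-\hat x\|.\tag{1}$$

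For inner $x$, define

$$G_x=\{g:\ \|g\|\le1-\theta^2,\ \ \langle g,\hat x\rangle\ge1-3\theta^2\},$$

and let $G$ be the union of these sets. Every $g\in G_x$ satisfies $\|g-\hat x\|\le3\theta$. Also, $G_x$ contains a cylinder of length $\theta^2$ and radius $1.3\theta$, so $\operatorname{vol}(G_x)\ge\theta^d$ for large $d$.

We claim that

$$4\theta^2+\langle g,y\rangle\le W(y)\qquad\text{for all }g\in G\text{ and all nodes }y\text{ with }\|y\|\ge3.\tag{2}$$

Suppose this fails for some $y$ and $g\in G_x$, and put $s=\|g-\hat y\|$. Then

$$\langle g,\hat y\rangle=\frac{1+\|g\|^2-s^2}2\le1-\frac{\theta^2+s^2}2.$$

Combining this with (1), and using $\lambda s\le(\lambda^2+s^2)/2$, gives

$$\|y\|\,\frac{\theta^2+s^2}2\le4\theta^2+3\lambda^{3/2}+\lambda(s+3\theta)\le5\lambda^{3/2}+\frac{s^2}2.$$

Since $\|y\|\ge3$, we obtain $\|y\|\theta^2/2+s^2\le5\lambda^{3/2}$. Hence $\|y\|\le R$ and $\|\hat y-\hat x\|\le s+3\theta\le\omega$. This contradicts property 3.

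**Step 3: values and subgradients.** Let $X$ be the set of node locations of norm less than 3, so that $|X|\le4^d$. Apply Lemma 5 to $G$ and $X$ with $v=(\theta/5)^d$, and put $f_x=b_x+4\theta^2$.

The sets $P_y$ have total volume less than $\theta^d$. So for each inner $x$, some $g\in G_x$ lies in none of them. For that $g$,

$$b_x>\langle g,x\rangle\ge(1-3\theta^2)(1-\theta^2)\ge1-4\theta^2.$$

Thus $f_x>1$ for every inner $x$.

For $x\in X$ and $g\in P_x$, let $\ell_{x,g}(y)=f_x+\langle g,y-x\rangle$. The definition of $P_x$ gives

$$\ell_{x,g}(y)\le f_y\quad(y\in X),\qquad\quad\ell_{x,g}(y)\le4\theta^2+\langle g,y\rangle\quad(y\in\mathbb R^d).\tag{3}$$

Call a node at $x$ *active* if $x\in X$ and $f_x\ge W(x)$. Assign it the value $f_x$ if it is active, and the value $W(x)$ otherwise. Every assigned value exceeds 1. By (2) and (3), the value assigned to each node is at least the value there of $W$ and of every $\ell_{x,g}$.

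**Step 4: fixing the active nodes of the run.** At an inactive node, we will always answer with the value of $W$ and a fixed subgradient of $W$. At an active node at $x$, we will answer $(f_x,g)$ for some $g\in P_x$.

Under these rules, $g$ determines which active node is visited next, or that no further one is visited. There are at most $4^d+1$ outcomes. One outcome is therefore produced by every $g$ in a subset of $P_x$ of volume at least $(\theta/21)^d$.

Start from the first active node that the algorithm reaches, if there is one, and always follow such an outcome. This gives active nodes at points $x_1,\dots,x_m$, with $m\le T$, and sets $C_j\subseteq P_{x_j}$ of volume at least $(\theta/21)^d$. *Every* choice of answers $g_j\in C_j$ produces this same sequence of active nodes.

**Step 5: choosing the minimizer.** Let $u$ be uniform on the sphere and set $z=\lambda u$. By the cap bound, $\Pr(z\notin Z)\le e^{2\lambda d}e^{-9\lambda d/2}$. By Lemma 4, except with probability $2^{cd}e^{-(\theta/21)^2d/16}$, every $C_j$ contains some $g_j$ with $\langle g_j,u\rangle<-\theta/42$. For small $c$ and large $d$, some $u$ avoids both failures. For this $u$, (3) gives

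$$\ell_{x_j,g_j}(z)\le4\theta^2-\lambda\theta/42<0\qquad\text{for all }j.$$

Define

$$F=\max\{W,\ \ell_{x_1,g_1},\ \dots,\ \ell_{x_m,g_m}\}.$$

This function is convex, 1-Lipschitz and nonnegative, and $F(z)=0$.

By Step 3, $F=W$ at every inactive node, so a subgradient of $W$ there is a subgradient of $F$. Likewise $F(x_j)=f_{x_j}=\ell_{x_j,g_j}(x_j)$, so $g_j\in\partial F(x_j)$. The answers of Step 4 therefore form a valid run on $F$. Every point queried in this run, including the output, has value greater than 1, so the algorithm fails. ∎

## Appendix D. Lower Bound for Separation Oracles

**Theorem 7.** *Let $2\epsilon\le\gamma\le1/100$ and $d\ge20\gamma^{-2}\ln(1/\gamma)$. Any deterministic algorithm for the feasibility problem with*

$$M\le d\log\frac1\epsilon+d\log\frac1\gamma-15d$$

*makes at least $e^{\gamma^2d/2}-1$ queries in the worst case. This holds even when $K$ is promised to be a ball.*

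The choice $\gamma=2\epsilon$ gives the third row of Table 1. Larger values of $\gamma$ cover lower dimensions. If $\log(1/\epsilon)\ll d\le1/\epsilon^2$, take $\gamma^2=\Theta(\log(d/\epsilon)/d)$. Then any algorithm with $\operatorname{poly}(d/\epsilon)$ queries needs $\frac d2\log\frac d{\log(d/\epsilon)}-O(d)$ spare bits.

In the proof, the adversary keeps many candidate centers around a random point $w$. When the algorithm records a cut coarsely, the adversary can choose the next state without regard to $w$, and it loses only a few candidates. When the algorithm records a cut finely, the adversary sends a random cut that keeps every candidate. Recording that cut leaves too little memory to locate $w$.

*Proof.* Suppose $T\le e^{\gamma^2d/2}$.

**Step 1: localization.** Take a ball of radius $\epsilon/\gamma$ whose center is uniform in $\frac12\mathbb B$. The expected number of nodes in it is at most

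$$2^MT(2\epsilon/\gamma)^d\le N:=(100\gamma)^{-2d}.$$

Fix such a ball containing at most $N$ nodes, and call these nodes *near*. Translate and rescale so that this ball is $\mathbb B$.

We will take $K=z+\gamma\mathbb B$ with $\|z\|\le1/2$. If $g\in\mathbb B$ and $\langle g,x-z\rangle>\gamma$, then $x\notin K$ and $\hat g$ is a valid answer at $x$. We answer every query $x\notin\mathbb B$ with $\hat x$, which is valid for all such $z$. If the algorithm then never visits a near node, it fails. Otherwise, let $\nu_1$ be the first near node it visits.

Let $\nu$ be a near node, located at $x_\nu$. The answer $\hat g$ determines the next near node, or that no further one is visited. Partition $\mathbb B\setminus\{0\}$ into the *cells* of $\nu$ according to this outcome. There are at most $2N^2$ cells in all. A cell of $\nu$ *serves* $z$ if it contains some $g$ with $\langle g,x_\nu-z\rangle>\gamma$.

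It suffices to find a point $z$, and a path from $\nu_1$ to the end of the run, such that every cell on the path serves $z$.

**Step 2: the candidates.** Set

$$J=\lceil e^{\gamma^2d}\rceil,\qquad m=\lceil\gamma^{-3}\rceil,\qquad\rho=40\gamma.$$

Draw $w$ uniformly from $\frac14\mathbb B$ and $u_1,\dots,u_J$ uniformly from the sphere, all independently. The candidates are $z_i=w+u_i/4$.

Call a cell $C$ of $\nu$ *usable* if

$$\operatorname{vol}\{g\in C:\ \langle g,x_\nu-w\rangle\ge-4\gamma\}\ge\rho^d.$$

This property depends on $w$ but not on the $u_i$. If the displayed set contains some $g$ with $\langle g,u_i\rangle<-\rho/2$, then $\langle g,x_\nu-z_i\rangle>-4\gamma+5\gamma=\gamma$, so $C$ serves $z_i$.

By Lemma 4, given $w$, a usable cell fails to serve each candidate with probability at most $e^{-100\gamma^2d}$. These failures are independent across candidates. So the probability that some usable cell fails to serve $m$ or more candidates is at most

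$$2N^2\big(Je^{-100\gamma^2d}\big)^m\le2\gamma^{-4d}e^{-98d/\gamma}\le\frac1{10}.$$

Fix $u_1,\dots,u_J$ so that this event has probability at most $1/10$ over $w$.

**Step 3: cuts that keep every candidate.** Let

$$S=\{g\in\mathbb B:\ |\langle g,u_i\rangle|\le4\gamma\text{ for all }i\},\qquad V_\nu=\{g\in S:\ \langle g,x_\nu-w\rangle>2\gamma\}.$$

The set $S$ is a symmetric convex body, and $\operatorname{vol}(S)\ge1-2Je^{-8\gamma^2d}\ge1/2$. Any cell of $\nu$ that meets $V_\nu$ serves every candidate.

Call $\nu$ *blocked* if $x_\nu-w\in4\gamma S^\circ$. By the Blaschke–Santaló inequality, each fixed $\nu$ satisfies

$$\Pr_w(\nu\text{ is blocked})\le2(16\gamma)^d.\tag{4}$$

If $\nu$ is not blocked, then some $g_0\in S$ has $\langle g_0,x_\nu-w\rangle>4\gamma$. In that case, $V_\nu$ contains $(g_0+g)/2$ for every $g\in S$ with $\langle g,x_\nu-w\rangle\ge0$. Therefore

$$\operatorname{vol}(V_\nu)\ge2^{-d}/4.\tag{5}$$

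**Step 4: a random path.** Call a cell $C$ *wide* if $\operatorname{vol}(C\cap S)\ge2\rho^d$. Let $A_\nu$ be the union of the sets $C\cap S$ over the wide cells of $\nu$. The set $A_\nu$ does not depend on $w$.

Start at $\nu_1$. At an unblocked node $\nu$, take one of two kinds of step.

- If $\operatorname{vol}(A_\nu)\ge\operatorname{vol}(V_\nu)/2$, take a *coarse* step: draw $g$ uniformly from $A_\nu$.
- Otherwise, take a *fine* step: draw $g$ uniformly from $V_\nu\setminus A_\nu$.

Then follow the cell that contains $g$. Stop at a blocked node or at the end of the run. This process only selects cells, and the actual answers are chosen in Step 7.

**Step 5: coarse steps rarely select an unusable cell.** Fix $w$ and an unblocked node $\nu$, and let

$$H(s)=\operatorname{vol}\{g\in S:\ \langle g,x_\nu-w\rangle>s\}.$$

Then $H(0)\ge1/4$. Since $\|x_\nu-w\|\le5/4$, the cap bound gives $H(2\gamma)\le e^{-\gamma^2d}$.

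If a wide cell $C$ is not usable, then at least half of $C\cap S$ satisfies $\langle g,x_\nu-w\rangle<-4\gamma$. By the symmetry of $S$, such cells occupy volume at most $2H(4\gamma)$ in $A_\nu$. In a coarse step, $\operatorname{vol}(A_\nu)\ge H(2\gamma)/2$. By log-concavity of $H$, the step selects an unusable cell with probability at most

$$\frac{4H(4\gamma)}{H(2\gamma)}\le\frac{4H(2\gamma)}{H(0)}\le16e^{-\gamma^2d}.$$

Over the whole path, the probability is at most $16Te^{-\gamma^2d}\le16\gamma^{10}\le1/10$.

**Step 6: the path is rarely blocked.** A fine step samples from a set of volume at least $2^{-d}/8$, by (5). This set lies in $S$ and meets no wide cell. So, whatever $w$ is, a fine step leads to any given node with probability at most

$$q=\frac{2\rho^d}{2^{-d}/8}=16(80\gamma)^d.$$

Define the *blind walk* from a near node to take only coarse steps, stopping at the end of the run or at a node with no wide cell. Its law does not depend on $w$. Let $\pi_\nu(w)$ be the probability that the blind walk from $\nu$ visits a blocked node, counting $\nu$ itself. By (4),

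$$\mathbb E_w\pi_\nu(w)\le2T(16\gamma)^d.$$

If the path of Step 4 reaches a blocked node, it does so by a possibly empty sequence of coarse steps. That sequence starts either at $\nu_1$ or at the node entered by the last fine step. Given $w$, the path is a Markov chain, and each such sequence has the same probability as in the blind walk. Hence

$$\Pr(\text{path is blocked}\mid w)\le\pi_{\nu_1}(w)+Tq\sum_{\nu\text{ near}}\pi_\nu(w).$$

Averaging over $w$ bounds the probability by

$$(1+NTq)\cdot2T(16\gamma)^d=2T(16\gamma)^d+32T^2(0.128)^d\le\frac1{10}.$$

**Step 7: choosing the center.** The failure probabilities in Steps 2, 5 and 6 sum to less than 1. So there are a point $w$ and a path to the end of the run for which none of these failures occurs.

On this path, each fine step uses a cell that serves all candidates. Each coarse step uses a cell that serves all but at most $m-1$ of them. Since $m-1<\gamma^{-3}<e^{\gamma^2d/2}$, we have $T(m-1)<J$. Hence some candidate $z$ is served by every cell on the path.

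Let $K=z+\gamma\mathbb B$. At each node $\nu$ of the path, answer $\hat g$, where $g$ lies in the selected cell and satisfies $\langle g,x_\nu-z\rangle>\gamma$. This is a valid run in which no query, including the output, lies in $K$. ∎
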